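\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Natz}{\mathbb{N}_0}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\call}{\operatorname{call}}
\newcommand{\ret}{\operatorname{ret}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Dynamic Leakage of Recursive Programs\\
{\it\large A Short Proof of the EXPSPACE Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Leakage of Recursive Programs}
\institute{}
\maketitle

\begin{abstract}
Dynamic leakage measures what one observed output reveals about the secret
input of a program. Chu, Hashimoto and Seki defined two such measures, QIF1
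and QIF2. They showed that, for probabilistic recursive Boolean programs, the
probabilities behind both can be computed in exponential space to a given
precision. Their proof passes through recursive Markov chains and rests
ultimately on a decision procedure for the existential theory of the reals.

We give a short proof that needs no such procedure. We add a small cubic term
to the termination equations of the program. The equations stay monotone, and
comparing an output probability with a threshold becomes a question about the
signature of one explicit symmetric matrix. Beyond textbook facts, we use only
that characteristic polynomials can be computed in small space. We assume a
rational prior whose table is computable in exponential time, and we do not
assume that the program terminates. For QIF1 the proof gives the exact
probability in exponential time.

\keywords{Quantitative information flow \and Dynamic leakage \and Monotone
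polynomial system.}
\end{abstract}

\section{Introduction}

Quantitative information flow (QIF) measures how much the output of a program
tells an observer about its secret input. The usual measures average over all
outputs, so they can hide a rare output that reveals everything. Chu,
Hashimoto and Seki \cite{CHS19} therefore introduced two measures, QIF1 and
QIF2, of the leakage caused by one particular output, and studied the
corresponding computational problems CompQIF1 and CompQIF2. Their most general
upper bound, Theorem~5 of \cite{CHS19}, puts both problems in EXPSPACE for
probabilistic recursive Boolean programs.

The difficulty is that recursion makes output probabilities solutions of
nonlinear equations.

\begin{example}
Let the procedure $\pi$ return $\top$ with probability $2/3$, and otherwise
call itself twice and return the NAND of the two results. Consider the program
\begin{quote}
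if $S$ then $O\gets\pi()$ else $O\gets\bot$.
\end{quote}
It terminates with probability one. The probability $y$ that $\pi$ returns
$\top$ satisfies $y=1-y^2/3$. So, for a uniform secret bit $S$, the output
$\top$ has probability $(\sqrt{21}-3)/4$.
\end{example}

In general there are exponentially many equations, and we must locate their
least nonnegative solution in space polynomial in their size. The proof in
\cite{CHS19} takes this step from Etessami and Yannakakis \cite{EY09}, who in
turn use the theorem that the existential theory of the reals is in PSPACE
\cite{Ca88,Re92}. The contributions of this paper are as follows, under the
assumptions of Section~\ref{sec:assume}.
\begin{itemize}
\item We prove the EXPSPACE bound without either of those results. The idea is
to replace each equation $x_i=F_i(x)$ by
\[ x_i+x_i^3/t=F_i(x)\qquad (t\text{ large}). \]
The left side is increasing, so the least solution survives and converges to
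the original one from below. The left side also contains the term of highest
degree, so the solutions can be counted by linear algebra.
\item The proof also gives a little more than the original statement. It
decides $p(o)\le a$ exactly, it needs no termination hypothesis, and it solves
CompQIF1 exactly in EXPTIME.
\end{itemize}

\medskip\par\noindent
{\bf Related work.}
Chadha and Ummels \cite{CU12} studied the complexity of QIF for deterministic
recursive programs. The termination equations of Section~\ref{sec:eq} are due
to Esparza, Ku\v{c}era and Mayr \cite{EKM04} and to Etessami and Yannakakis
\cite{EY09}. The test for their zero coordinates is also in \cite{EY09}.
Newton's method approximates the least solution, but its worst-case analysis
\cite{SEY13} gives a number of iterations, and of stored bits, that is
exponential in the size of the equations. For programs this is doubly
exponential.

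The known route to the space bound is through \emph{general real feasibility}.
Canny's algorithm \cite{Ca88} combines multivariate resultants with parallel
sign determination. Recent preprints of Meiburg \cite{Me26} and OpenAI
\cite{OA26} place the problem in the counting hierarchy. This is a sharper
bound than the one we need or prove, and it takes more work. The basic proof in
\cite[Section~2]{Me26} uses a bound on the size of a solution, a gap estimate,
critical points, a separating linear form, residues, and a root selector built
from derivative signs. None of these appears below.

Our \emph{algebraic tools} are classical. Perturbing a system so that its
leading terms are pure powers is a standard device \cite{BPR06}, and both
\cite{Me26} and \cite{OA26} take traces in the resulting quotient algebra.
Lemma~\ref{lem:hermite} is a case of Hermite's root-counting theorem, in the
multivariate form of Pedersen, Roy and Szpirglas \cite{PRS93} and Becker and
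W\"ormann \cite{BW94}. We include its proof. Reading off a signature by
Descartes' rule is standard too \cite{BPR06}. The step that we have not found
elsewhere is Lemma~\ref{lem:cubic}, which perturbs the fixed-point equations
themselves in a way that respects their order structure. After that step it
only remains to ask whether the perturbed system has a real solution. No root
has to be selected, and no error has to be estimated.

\medskip\par\noindent
{\bf Structure of the paper.}
Section~\ref{sec:notions} recalls the two measures. Section~\ref{sec:results}
states and proves the theorem, and Section~\ref{sec:concl} concludes.

\section{Notions of Dynamic Leakage}\label{sec:notions}

A program $P$ has a finite set $\mathcal S$ of secret inputs, with prior
probabilities $p(s)$. Let $p(o|s)$ be the probability that $P$, started on $s$,
terminates with output $o$. Put
\[
p(o)=\sum_{s\in\mathcal S}p(s)\,p(o|s),\qquad
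\pre_P(o)=\{s\in\mathcal S\mid p(s)\,p(o|s)>0\}.
\]
The measures of \cite{CHS19} are
\[
\mathrm{QIF1}(o)=-\log\sum_{s\in\pre_P(o)}p(s),\qquad
\mathrm{QIF2}(o)=-\log p(o).
\]
For a deterministic program every $p(o|s)$ is $0$ or $1$, so the two measures
agree.

\section{Complexity Results}\label{sec:results}

\subsection{Program model}

We use the language of \cite{CHS19}. A program is a list of procedures, the
first being the main one. Each procedure has Boolean input, output and local
variables, and the last two kinds start at $\bot$. Its body is built from skip,
assignment, sequencing, conditionals, while loops, procedure calls, and
probabilistic choice $c_1\ {}_{r}[]_{1-r}\ c_2$ with rational $r\in[0,1]$. As in
\cite{CHS19}, a program is \emph{deterministic} if it has no probabilistic
choice, and \emph{non-recursive} if it is a single procedure without calls.

A \emph{state} is a control point of a procedure together with values for the
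variables of that procedure. There are exponentially many states, and they are
of three kinds.
\begin{itemize}
\item A \emph{final} state is at the end of its procedure.
\item At a \emph{call} state $u$, the callee starts in a state $\call(u)$. If it
ends in the final state $v$, the caller resumes in a state $\ret(u,v)$.
\item Every other state $u$ is \emph{ordinary}. It moves to a state $u'$ of the
same procedure with a rational probability $p_{u,u'}$.
\end{itemize}

\subsection{Assumptions and overview}\label{sec:assume}

The input consists of a program $P$, an output value $o$, and a number $j$ in
unary. CompQIF1 asks for $\sum_{s\in\pre_P(o)}p(s)$, and CompQIF2 asks for
$p(o)$. We keep the two conventions of \cite{CHS19}.
\begin{itemize}
\item[(A1)] The answer is this probability written as a fraction. No logarithm
is taken.
\item[(A2)] The answer must be exact if $P$ is deterministic or non-recursive.
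Otherwise an additive error of $2^{-j}$ is allowed.
\end{itemize}
The representation of the prior is left implicit in \cite{CHS19}. We make it
explicit.
\begin{itemize}
\item[(A3)] The prior is rational, and its table $(p(s))_{s\in\mathcal S}$ can be
computed from the input in exponential time.
\end{itemize}
This covers the uniform prior and any prior listed in the input. For the
EXPSPACE bound alone, a table of exponential length computable in exponential
space is enough. Throughout, exponential means $2^{\poly(N)}$ for input length
$N$.

\begin{theorem}\label{th:main}
Under (A1)--(A3), CompQIF1 and CompQIF2 are solvable in EXPSPACE for
probabilistic recursive programs, whether or not they terminate. Moreover,
CompQIF1 is solvable exactly in EXPTIME.
\end{theorem}

We write down the termination equations (Lemma~\ref{lem:eq}), add the cubic
term (Lemma~\ref{lem:cubic}), and count real solutions
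(Lemma~\ref{lem:hermite}). To bound the space we use the following standard
result on linear algebra. As usual, the read-only input and the write-only
output do not count as work space.

\begin{proposition}[\cite{Be84,BCP83,Bo77}]\label{pp:det}
Let a square matrix over $\Z[t]$ be written out in full, with all coefficients
in binary, as a string of length $m$. Its characteristic polynomial can be
computed in deterministic work space $(\log m)^{O(1)}$.
\end{proposition}

Here \cite{Be84,BCP83} give uniform circuits of polylogarithmic depth, and
\cite{Bo77} converts depth into space.

\subsection{Termination equations}\label{sec:eq}

For a state $u$ and a final state $w$, let $q_{u,w}$ be the probability that a
run started in $u$ with an empty call stack ends in $w$ with an empty call
stack. Take an unknown $x_{u,w}$ for each such pair, and define
\[
F_{u,w}(x)=
\begin{cases}
1\text{ if }u=w,\ 0\text{ otherwise} & (u\text{ final}),\\[2pt]
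\sum_{u'}p_{u,u'}\,x_{u',w} & (u\text{ ordinary}),\\[2pt]
\sum_{v}x_{\call(u),v}\;x_{\ret(u,v),w} & (u\text{ a call state}).
\end{cases}
\]
In the last line $v$ ranges over the final states of the callee. The
coefficients are nonnegative. Hence $F$ is monotone on nonnegative vectors,
ordered coordinatewise, and the iterates $F^k(0)$ are nondecreasing.

\begin{lemma}\label{lem:eq}
$q=\lim_{k\to\infty}F^k(0)$.
\end{lemma}
(Proof) Split a terminating run after its first step or, if that step is a
call, at the matching return. The probabilities of the pieces multiply, so
$q=F(q)$. By monotonicity, $F^k(0)\le q$ for all $k$. Let $q^{(k)}$ be defined
like $q$, but counting only runs of fewer than $k$ steps. The same splitting
gives $q^{(k+1)}\le F(q^{(k)})$. Since $q^{(0)}=0$, we get
$q^{(k)}\le F^k(0)\le q$. Finally, $q^{(k)}\to q$. \qed
\medskip

Let $u_s$ be the initial state for the input $s$, and let $W_o$ be the set of
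final states of the main procedure with output $o$. Then
\begin{equation}\label{eq:ell}
p(o|s)=\sum_{w\in W_o}q_{u_s,w},\qquad
p(o)=\ell(q),\quad\text{where }
\ell(x)=\sum_{s\in\mathcal S}\sum_{w\in W_o}p(s)\,x_{u_s,w}.
\end{equation}
Both $F$ and $\ell$ can be written down in exponential time.

\subsection{Adding a cubic term}

From now on the unknowns are $x_1,\dots,x_n$. Until
Section~\ref{sec:proof} we use only the following properties.
\begin{itemize}
\item[(M)] $F_1,\dots,F_n$ are polynomials of degree at most two, $\ell$ is a
linear form, all their coefficients are nonnegative rationals, and $F^k(0)$
converges to a vector $q\in\R^n$.
\end{itemize}

\begin{lemma}\label{lem:cubic}
Assume (M). For $a\in\R$ and $t>0$, consider the conditions
\begin{equation}\label{eq:cubic}
x_i+x_i^3/t=F_i(x)\quad(1\le i\le n),\qquad x\ge0,\qquad \ell(x)\le a .
\end{equation}
If $\ell(q)\le a$, they have a solution for every $t>0$. If $\ell(q)>a$, they
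have no solution once $t$ is large enough.
\end{lemma}
(Proof) Let $\varphi_t$ be the inverse of $y\mapsto y+y^3/t$ on $[0,\infty)$. It
is continuous and increasing, and
\begin{equation}\label{eq:phi}
y-y^3/t\le\varphi_t(y)\le y .
\end{equation}
Put $G_t=\varphi_t\circ F$, with $\varphi_t$ applied to each coordinate. For
$x\ge0$, the equations in (\ref{eq:cubic}) say that $G_t(x)=x$. The map $G_t$ is
continuous and monotone, and $G_t\le F$. So the iterates $G_t^k(0)$ are
nondecreasing and bounded by $q$, and they converge to a fixed point $x\le q$.
This proves the first claim.

If $\ell(q)>a$, fix $k$ with $\ell(F^k(0))>a$. By (\ref{eq:phi}) and induction on
$k$, we have $G_t^k(0)\to F^k(0)$ as $t\to\infty$. Thus $\ell(G_t^k(0))>a$ for all
large $t$. By monotonicity, every fixed point $x\ge0$ of $G_t$ satisfies
$x\ge G_t^k(0)$, and hence $\ell(x)>a$. \qed
\medskip

Now let $a$ be rational, and let $d>0$ be a common denominator of $a$ and the
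coefficients of $F$ and $\ell$. We remove the inequalities by substituting
$x_i=z_i^2$ and adding a slack variable $z_0$:
\begin{equation}\label{eq:six}
\begin{aligned}
z_0^6&=d\,\bigl(a-\ell(z_1^2,\dots,z_n^2)\bigr),\\
z_i^6&=t\,d\,\bigl(F_i(z_1^2,\dots,z_n^2)-z_i^2\bigr)\qquad(1\le i\le n).
\end{aligned}
\end{equation}
This system has a real solution exactly when (\ref{eq:cubic}), with $td$ in
place of $t$, has a solution. Its right sides have coefficients in $\Z[t]$ and
degree at most four in $z$.

\subsection{Counting real solutions}

Let $g_0,\dots,g_n$ be real polynomials in $z=(z_0,\dots,z_n)$ of total degree
less than six, and let $E=\{0,\dots,5\}^{n+1}$. Define a linear map $\rem$ on
polynomials by
\begin{equation}\label{eq:rem}
\rem(z^\delta)=
\begin{cases}
z^\delta & \text{if }\delta\in E,\\
\rem\bigl((z^\delta/z_i^6)\,g_i\bigr) & \text{otherwise, for the least $i$ with }\delta_i\ge6 .
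\end{cases}
\end{equation}
The recursion ends because each step lowers the total degree. Define a
symmetric matrix $H$, indexed by $E$, by
\begin{equation}\label{eq:H}
H_{\alpha,\beta}=\sum_{\gamma\in E}
\bigl(\text{coefficient of $z^\gamma$ in }\rem(z^{\alpha+\beta+\gamma})\bigr).
\end{equation}
Its \emph{signature} is the number of positive eigenvalues minus the number of
negative ones, counted with multiplicity.

\begin{lemma}[Hermite]\label{lem:hermite}
The number of distinct real solutions of $z_i^6=g_i(z)$ $(0\le i\le n)$ equals
the signature of $H$.
\end{lemma}
(Proof) Put $f_i=z_i^6-g_i$, and let $I\subseteq\C[z]$ be the ideal they
generate. For $\alpha\in E$ and $\beta\in\Natz^{n+1}$, the product
$z^\alpha f_0^{\beta_0}\cdots f_n^{\beta_n}$ is $z^{\alpha+6\beta}$ plus terms of
lower degree. So these products form a basis of $\C[z]$. Multiplying any of
them by an $f_i$ gives one with $\beta\ne0$, so those with $\beta\ne0$ span $I$.
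Hence the monomials $z^\alpha$ with $\alpha\in E$ form a basis of $\C[z]/I$, and
$\rem$ computes coordinates in this basis. If $M_h$ denotes multiplication by
$h$ on $\C[z]/I$, then (\ref{eq:H}) says that
$H_{\alpha,\beta}=\tr M_{z^{\alpha+\beta}}$.

The maps $M_{z_0},\dots,M_{z_n}$ commute, so they are all upper triangular in
some basis. Their $k$-th diagonal entries form a point $\zeta_k\in\C^{n+1}$, and
the diagonal entries of $M_h$ are the values $h(\zeta_k)$. Each $\zeta_k$ is a
solution, because $M_{f_i}=0$. Conversely, each complex solution $\zeta$ is some
$\zeta_k$. Otherwise take $h$ that vanishes at every $\zeta_k$ but not at
$\zeta$. Then $M_h$ is nilpotent, so a power of $h$ lies in $I$ and vanishes at
$\zeta$, a contradiction. Thus the set $Z$ of complex solutions is finite, and
\[
\tr M_h=\sum_{\zeta\in Z}\mu_\zeta\,h(\zeta)
\qquad\text{with positive integers $\mu_\zeta$ independent of $h$.}
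\]

For $y\in\R^E$ put $h=\sum_\alpha y_\alpha z^\alpha$. The number
$y^{\mathsf T}Hy=\tr M_{h^2}$ is real. Taking real parts and grouping the
nonreal solutions into conjugate pairs gives
\[
y^{\mathsf T}Hy=\sum_{\zeta\text{ real}}\mu_\zeta\,h(\zeta)^2
+\sum_{\{\zeta,\bar\zeta\}}(\mu_\zeta+\mu_{\bar\zeta})
\bigl((\Re h(\zeta))^2-(\Im h(\zeta))^2\bigr).
\]
The linear forms in $y$ that are squared here are independent, because they can
take arbitrary real values simultaneously. Indeed, given values on $Z$ that
respect conjugation, interpolate them by a polynomial, replace its coefficients
by their real parts, and apply $\rem$. By Sylvester's law of inertia, each real
solution contributes $1$ to the signature and each pair contributes $0$. \qed

\subsection{Recursive programs}\label{sec:proof}

\begin{proposition}\label{pp:threshold}
Given $F$ and $\ell$ satisfying (M) and a rational $a$, of total length $L$, one
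can decide whether $\ell(q)\le a$ in space $\poly(L)$.
\end{proposition}
(Proof) Apply (\ref{eq:rem}) and (\ref{eq:H}) to the system (\ref{eq:six}),
keeping $t$ as an indeterminate. This gives a matrix $H(t)$ over $\Z[t]$, which
specializes to the matrix of Lemma~\ref{lem:hermite} at each real $t$. By
Lemmas~\ref{lem:cubic} and~\ref{lem:hermite},
\begin{equation}\label{eq:criterion}
\ell(q)\le a\iff H(t)\text{ has positive signature for all large }t .
\end{equation}

Each entry of $H(t)$ is computable in space $\poly(L)$. For each $\gamma$ in
turn, evaluate the coefficient of $z^\gamma$ in (\ref{eq:rem}) depth first. The
recursion has depth at most $15(n+1)$. Each level forms a combination of
$\poly(L)$ values, with multipliers of degree at most one in $t$ and of
$\poly(L)$ bits. So all values have degree $O(n)$ and coefficients of $\poly(L)$
bits. Summing over $\gamma$ adds only $O(n)$ bits.

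Written out in full, $H(t)$ has length $2^{\poly(L)}$. Run the algorithm of
Proposition~\ref{pp:det} on it, recomputing each input symbol whenever it is
read. In this way we obtain, in space $\poly(L)$, any desired symbol of
\[
\chi_t(\lambda)=\det(\lambda\,\mathrm{Id}-H(t))=\sum_k c_k(t)\lambda^k .
\]
For all large $t$, each nonzero $c_k(t)$ has the sign of its leading
coefficient. Since $H(t)$ is symmetric, all roots of $\chi_t$ are real, and for
such polynomials Descartes' rule of signs is exact. Thus the signature of
$H(t)$ is the number of sign changes among the nonzero coefficients of
$\chi_t(\lambda)$, minus the same number for $\chi_t(-\lambda)$. Counters of
$O(n)$ bits suffice to find it, and this decides (\ref{eq:criterion}). \qed

\subsubsection*{Proof of Theorem \ref{th:main}.}
Write down $F$ and $\ell$ as in Section~\ref{sec:eq}. They have exponential
length, and they satisfy (M) by Lemma~\ref{lem:eq}.

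\emph{CompQIF2.} By (\ref{eq:ell}) and Proposition~\ref{pp:threshold}, we can test
$p(o)\le a$ in exponential space. Binary search in $[0,1]$ with $j$ such tests
gives $p(o)$ within $2^{-j}$.

\emph{CompQIF1.} For $x\ge0$, the set of positive coordinates of $F(x)$ depends
only on that of $x$. Along the sequence $F^k(0)$ this set can only grow, so it
is constant from step $n$ on. By Lemma~\ref{lem:eq} it is then the set of
positive coordinates of $q$. Iterating on these sets takes exponential time. By
(\ref{eq:ell}) it determines $\pre_P(o)$, and we add up the priors exactly.

\emph{The exact cases of (A2).} If $P$ is deterministic, CompQIF2 is the same
problem as CompQIF1. If $P$ is non-recursive, $F$ is affine. Delete the
coordinates where $q$ vanishes, and write the remaining map as $Bx+b$. Then
$q=\sum_{i\ge0}B^ib$ is strictly positive, and $B^kq=\sum_{i\ge k}B^ib\to0$. As
$B$ is nonnegative, $B^k\to0$, so $\mathrm{Id}-B$ is invertible. Gaussian
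elimination gives $q$, and hence $p(o)$, exactly in exponential time. \qed

\section{Conclusion}\label{sec:concl}

The EXPSPACE bound for dynamic leakage follows from the termination equations,
one monotone perturbation, and the characteristic polynomial of one symmetric
matrix. Proposition~\ref{pp:threshold} does not refer to programs, so it also
reproves the PSPACE bound of \cite{EY09} for termination probabilities of
recursive Markov chains. Together with the lower bound in
\cite[Proposition~3]{CHS19}, Theorem~\ref{th:main} shows that the decision
version of CompQIF1 is EXPTIME-complete for probabilistic recursive programs
under (A3). We do not determine the exact complexity of CompQIF2 for this class.

\end{document}
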